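# The Complexity of Finding Description Logic Proofs That Are Good for Two Recursive Quality Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof that explains a Description Logic entailment should usually be good in more than one respect. Alrabbaa et al. showed that, for a single monotone recursive quality measure, an optimal proof can be found in time polynomial in the size of the derivation structure. We show that this does not extend to two measures. Deciding whether some proof meets two binary-encoded bounds is in NExpTime for polynomial derivers. It is NExpTime-hard for the $\mathcal{EL}$ deriver ELK and two fixed measures that see only the shape of the proof. For exponential derivers, the problem is in N2ExpTime, and it is N2ExpTime-hard for $\mathcal{ELI}$ and two measures that also read the labels. These measures are constructed for the purpose, but a natural pair is hard as well. For tree size and weighted depth with binary weights in $\mathbb N$, the problem is PSpace-complete for ELK, even if only their sum is bounded. We also determine the worst-case complexity when an arbitrary monotone recursive measure is paired with depth or with tree size.

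## 1 Introduction

A reasoner for a Description Logic (DL) [3] can explain an entailment by displaying a proof, and there are often many proofs to choose from. Someone reading the proof may want it to be small, to have no long chains of difficult steps, and to avoid complicated sentences. These wishes can conflict, so it is natural to bound several quantities at once.

Alrabbaa, Baader, Borgwardt, Koopmann and Kovtunova studied the case of one quantity. In their framework, a *deriver* supplies a hypergraph of admissible inferences, of polynomial or exponential size. They first considered the size and the tree size of proofs [1]. They then introduced *monotone recursive Φ-measures*, which include depth and tree size [2]. For every such measure, an algorithm in the tradition of Knuth [11] and Gallo et al. [7] finds an optimal proof, in polynomial time for polynomial derivers and in exponential time for exponential ones. As a next step, they proposed weighted variants of depth and tree size.

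Several criteria have been considered together in related settings. First, finding a path that respects two additive bounds is NP-complete [8, Problem ND30]. Second, Brihaye and Goeminne [5] showed that meeting several cost bounds in a reachability game is PSpace-complete. Their costs correspond to weighted depths, and theirs is the closest earlier result that we know of. In both settings, a partial solution is summarized by a few numbers of polynomial length, which keeps the problem in PSpace.

In this paper, we determine what happens to the results of [2] when a second measure is added (see Table 1). In the worst case, the complexity rises from P to NExpTime for polynomial derivers, and from ExpTime to N2ExpTime for exponential derivers. By the hierarchy theorems, the general upper bounds of [2] therefore fail for two measures, without any complexity assumption. A bound on the depth can be added at no cost. A bound on the tree size cannot: together with a weighted depth, it already makes the problem PSpace-complete for $\mathcal{EL}$.

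**Table 1.** The complexity of meeting two bounds given in binary. "Any" stands for a monotone recursive Φ-measure. Each entry is an upper bound for all derivers and measures of the given kind, and is attained by at least one choice. The premises of an inference are assumed to have distinct labels.

| First measure | Second measure | Polynomial derivers | Exponential derivers |
|---|---|---|---|
| any | none | P [2] | ExpTime [2] |
| any | any | NExpTime (Th. 9, 13) | N2ExpTime (Th. 9, 14) |
| depth | any | P (Th. 15) | ExpTime (Th. 15) |
| tree size | any | ExpTime (Th. 16) | ExpTime (Th. 16) |
| tree size | weighted depth | PSpace (Th. 17) | PSpace (Th. 17) |

The obstacle for the lower bounds is monotonicity. A measure must order the proofs of a sentence independently of their context, so it cannot simply check that a proof encodes a solution to a hard problem. We start from the classical use of two opposite weights, which turns two inequalities into one equation. As in the Knuth–Bendix order [12], we then break ties between proofs of equal weight. Our tie-breaker is a polynomial whose exponents depend on the weights of the subproofs. The two bounds force this polynomial to vanish, which amounts to exponentially many equations.

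## 2 Preliminaries

We use the framework of [2]. A logic consists of sentences and a consequence relation $\models$, and a *theory* is a finite set of sentences, called *axioms*. In $\mathcal{EL}$, sentences have the form $C\sqsubseteq D$, where $C,D$ are built from concept names using $\top$, $\sqcap$ and $\exists r$. The logic $\mathcal{ELI}$ adds inverse roles $r^-$, and there $C\sqsubseteq\forall r.D$ abbreviates $\exists r^-.C\sqsubseteq D$. Concept names are strings, whose length counts towards the size of a sentence.

### 2.1 Proofs

A *hypergraph* $(V,E,\ell)$ has finitely many vertices, which $\ell$ labels with sentences. Its edges, or *inferences*, are pairs $(S,v)$ of *premises* $S\subseteq V$ and a *conclusion* $v\in V$. The label of $(S,v)$ is $(\ell(S),\ell(v))$. A *leaf* is a vertex without an incoming edge, so the conclusion of a premise-free inference is not a leaf. A *sink* is a vertex that is not a premise. *Homomorphisms* preserve edges and labels.

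**Definition 1 (Proof).** A *derivation structure* over $\mathcal T$ is a hypergraph whose leaves are labeled by axioms of $\mathcal T$ and whose edges $(S,v)$ satisfy $\ell(S)\models\ell(v)$. It is a *proof* of $\eta$ if it is acyclic, no vertex has two incoming edges, and it has a single sink, labeled $\eta$.

We write $\mathcal P_v$ for the part of a proof $\mathcal P$ that leads to the vertex $v$. The *unraveling* of $\mathcal P$ is the tree obtained by copying shared parts.

### 2.2 Derivers

**Definition 2 (Deriver).** A *deriver* $\mathfrak D$ maps a theory $\mathcal T$ and a supported goal $\eta$ to a derivation structure $\mathfrak D(\mathcal T,\eta)$, which contains a proof of $\eta$ iff $\mathcal T\models\eta$. It is *polynomial* or *exponential* if the size of this structure is bounded accordingly in $|\mathcal T|+|\eta|$. A proof is *admissible* if it has a homomorphism into $\mathfrak D(\mathcal T,\eta)$ and the premises of each of its inferences have distinct labels.

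The condition on premises is not stated in [2], where it would make no difference [2, Lemma 7]. Our upper bounds use it, and our lower bounds hold with or without it. As in [2], the structure $\mathfrak D(\mathcal T,\eta)$ is given through an oracle, and its vertices have distinct labels. Label sizes and the number of premises of an inference are polynomially bounded.

The polynomial deriver ELK [10, 2] instantiates the following rules with the subconcepts of $\mathcal T$ and $\eta$. In $\mathsf R_\sqsubseteq$, the second premise must be an axiom.

$$\mathsf R_0\,\frac{}{C\sqsubseteq C}\qquad \mathsf R_\top\,\frac{}{C\sqsubseteq\top}\qquad \mathsf R_\sqsubseteq\,\frac{C\sqsubseteq D\quad D\sqsubseteq E}{C\sqsubseteq E}$$

$$\mathsf R^-_\sqcap\,\frac{C\sqsubseteq D_1\sqcap D_2}{C\sqsubseteq D_i}\qquad \mathsf R^+_\sqcap\,\frac{C\sqsubseteq D\quad C\sqsubseteq E}{C\sqsubseteq D\sqcap E}\qquad \mathsf R_\exists\,\frac{C\sqsubseteq\exists r.D\quad D\sqsubseteq E}{C\sqsubseteq\exists r.E}$$

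The exponential deriver ELI [3, 2] uses the rules below. Here $K,L,M$ are conjunctions of concept names, viewed as sets, and $X$ is a concept name. In $\mathsf{CR1}$ and $\mathsf{CR2}$, the conjunction $M$ must occur in the saturated theory.

$$\mathsf{CR1}\,\frac{}{M\sqsubseteq X}\ (X\in M)\qquad \mathsf{CR2}\,\frac{M\sqsubseteq X\text{ for all }X\in K\qquad K\sqsubseteq C}{M\sqsubseteq C}$$

$$\mathsf{CR3}\,\frac{M\sqsubseteq\exists r.L\quad L\sqsubseteq\forall r^-.X}{M\sqsubseteq X}\qquad \mathsf{CR4}\,\frac{L\sqsubseteq\exists r.M\quad L\sqsubseteq\forall r.X}{L\sqsubseteq\exists r.(M\sqcap X)}$$

## 3 Measuring Proofs in Two Ways

**Definition 3 (Measures [2]).** A *Φ-measure* is a function $\mathfrak m$ from proofs to $\mathbb Q_{\ge0}$ with two properties.

- **[P]** $\mathfrak m(\mathcal P)$ is computable in time polynomial in the size of $\mathcal P$.
- **[HI]** If $\mathcal P'$ is a subproof of a homomorphic image of $\mathcal P$ and has the least value among such subproofs with its sink, then $\mathfrak m(\mathcal P')\le\mathfrak m(\mathcal P)$.

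It is *recursive* if the value of a leaf is a function of its label, and the value of a proof ending in $(S,v)$ is a function $\mathsf{edge}(e,Q)$ of the label $e$ of $(S,v)$ and the multiset $Q=\{\mathfrak m(\mathcal P_u)\mid u\in S\}$. It is *monotone* if decreasing an element of $Q$ never increases $\mathsf{edge}(e,Q)$.

In [HI], the leaves of a subproof may be any images of leaves of $\mathcal P$. This agrees with the treatment of axioms in Algorithm 1 of [2].

*Depth* $\mathfrak m_{\sf depth}$ gives leaves the value $0$ and uses $1+\max Q$, where $\max\emptyset=0$. *Tree size* $\mathfrak m_{\sf tree}$ gives leaves the value $1$ and uses $1+\sum Q$. A *weighted depth* $\mathfrak m_\omega$ is given by a polynomial-time function $\omega$ from sentences to natural numbers in binary. A leaf labeled $\alpha$ has the value $\omega(\alpha)$, and an inference with conclusion $\alpha$ yields $\omega(\alpha)+\max Q$.

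**Definition 4 (Two Bounds).** An instance of $\mathsf{OP}(\mathfrak D,\mathfrak m_1,\mathfrak m_2)$ consists of $\mathcal T$ and $\eta$ with $\mathcal T\models\eta$, and $q_1,q_2\in\mathbb Q_{\ge0}$ in binary. The question is whether some admissible proof $\mathcal P$ of $\eta$ satisfies $\mathfrak m_1(\mathcal P)\le q_1$ and $\mathfrak m_2(\mathcal P)\le q_2$.

The problem with one measure is written $\mathsf{OP}(\mathfrak D,\mathfrak m)$. For one Φ-measure, it suffices to consider proofs in which no label occurs twice [2, Lemma 7]. For two measures, we have only the following.

**Lemma 5.** *Every admissible proof can be turned into an admissible tree proof of the same sentence in which no label occurs twice on a path, without increasing any monotone recursive Φ-measure.*

*Proof.* Unraveling does not change a recursive measure. Suppose that a vertex $u\ne v$ of $\mathcal P_v$ has the same label as $v$. By [HI] for the identity on $\mathcal P_v$, we have $\mathfrak m(\mathcal P_u)\le\mathfrak m(\mathcal P_v)$. By monotonicity, replacing $\mathcal P_v$ with $\mathcal P_u$ does not increase the value at the sink. Each replacement shrinks the tree, so the process terminates. ∎

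To construct measures, we use a criterion that is proved in the appendix. It applies in particular to weighted depths.

**Lemma 6.** *A recursively defined measure with property [P] is a monotone recursive Φ-measure if $\mathsf{edge}(e,Q)$*

- *(a) does not increase when an element of $Q$ is decreased,*
- *(b) does not increase when an element of $Q$ is deleted, and*
- *(c) is at least as large as every element of $Q$.*

### 3.1 Profile Measures

We represent a polynomial in $\mathbb Z[z]$ by its nonzero monomials, with exponents and coefficients in binary. We write $c<c'$ if $c'-c$ has a positive leading coefficient. A *profile* is a pair $(s,c)\in\mathbb N\times\mathbb Z[z]$ such that $s=0$ implies $c=0$, and $s$ is its *weight*. Profiles are added componentwise and ordered lexicographically. This order is compatible with addition, and its least element is $(0,0)$.

The appendix gives a polynomial-time order embedding of profiles into $\mathbb Q\cap[0,1)$, and we identify profiles with their images. We use two further values: $1$ for "accepted" and $2$ for "rejected".

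**Definition 7 (Profile Measure).** A *profile measure* gives a leaf labeled $\alpha$ a value $(w(\alpha),0)$. It declares each inference label $e$ to be *ordinary* or a *test*. If $Q$ contains $1$ or $2$, then $\mathsf{edge}(e,Q)=2$. Otherwise:

- If $e$ is ordinary, then $\mathsf{edge}(e,Q)=(w(e),g(e,W))+\sum Q$, where $W$ is the multiset of nonzero weights in $Q$. Here $w(e)\in\mathbb N$, and the *contribution* $g(e,W)\in\mathbb Z[z]$ is $0$ whenever $w(e)=0$.
- If $e$ is a test, then $\mathsf{edge}(e,Q)$ is $1$ if $\sum Q\in L_e$ and $2$ otherwise, where $L_e$ is a downward closed set of profiles.

The kind of $e$, the functions $w$ and $g$, and membership in $L_e$ must be computable in polynomial time.

**Lemma 8.** *Every profile measure is a monotone recursive Φ-measure.*

*Proof.* In a proof with $n$ vertices, each vertex has at most $2^n$ copies in the unraveling. Hence all weights have polynomial length. Each polynomial is a sum of at most $n$ contributions with multiplicities at most $2^n$. Bottom-up evaluation thus gives [P].

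We check the conditions of Lemma 6. They are trivial if $Q$ contains $1$ or $2$, since $2$ is the largest value. For tests, they hold because $L_e$ is downward closed and all profiles lie between $(0,0)$ and $1$.

Let $e$ be ordinary. Condition (c) holds since all summands are at least $(0,0)$. If a decrease or deletion lowers the total weight of $Q$, then the result decreases, whatever happens to $g(e,W)$. Otherwise, $W$ is unchanged and $\sum Q$ does not increase. This gives (a) and (b). ∎

Note that $g$ itself need not be monotone in any sense.

## 4 Complexity Results

We first treat two arbitrary monotone recursive Φ-measures, and then fix one of them to be depth or tree size. All reductions run in polynomial time.

### 4.1 The General Case

**Theorem 9.** *For all monotone recursive Φ-measures $\mathfrak m_1,\mathfrak m_2$, the problem $\mathsf{OP}(\mathfrak D,\mathfrak m_1,\mathfrak m_2)$ is in NExpTime for polynomial derivers and in N2ExpTime for exponential derivers.*

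*Proof.* If $\mathfrak D(\mathcal T,\eta)$ has $N$ vertices, then the trees of Lemma 5 have at most $N^N$ vertices. We guess one and evaluate both measures using [P]. ∎

For the lower bounds, we use tilings. An instance $I$ consists of a finite set $D$, relations $H,V\subseteq D^2$, and a word $d_0\dots d_{n-1}\in D^n$. A *$p$-solution* is a map $\tau\colon(\mathbb Z/2^p\mathbb Z)^2\to D$ such that $\tau(i,0)=d_i$ for $i<n$ and, for all $i,j$,
$$(\tau(i,j),\tau(i+1,j))\in H,\qquad(\tau(i,j),\tau(i,j+1))\in V.$$

**Proposition 10 ([4, Theorem 6.1.2], see also [9]).** *The existence of an $n$-solution is NExpTime-hard, and the existence of a $2^n$-solution is N2ExpTime-hard.*

We express tiling by a single polynomial equation. Let $k=2p+3\lceil\log_2|D|\rceil$ and $h=k+2p$. We use $k$-bit numbers to encode tuples $(i,j,d,d',d'')$, consisting of a position, its tile, and the tiles to the right and above. Such a tuple is *legal* if $(d,d')\in H$, $(d,d'')\in V$, and $d=d_i$ in case $j=0$ and $i<n$.

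Fix an efficient injective numbering $\langle\cdot\rangle$ of quadruples by positive integers. If $x$ encodes a legal tuple, let
$$f_I(x)=z^{\langle0,i+1,j,d'\rangle}-z^{\langle0,i,j,d\rangle}+z^{\langle1,i,j+1,d''\rangle}-z^{\langle1,i,j,d\rangle},$$
with positions taken modulo $2^p$. Otherwise, let $f_I(x)=1$. This is computable in time polynomial in $|I|+p$.

**Lemma 11.** *$I$ has a $p$-solution iff there are $x_1,\dots,x_{4^p}<2^k$ with $\sum_\iota f_I(x_\iota)=0$.*

*Proof.* For the tuples describing a solution, all monomials cancel.

Conversely, suppose that the sum vanishes. Its constant term counts the numbers that do not encode legal tuples, so there are none. Adding up the coefficients of $z^{\langle0,i+1,j,d\rangle}$ over all $d$ shows that the positions $(i,j)$ and $(i+1,j)$ have equally many tuples. The same holds vertically. Since there are $4^p$ tuples and $4^p$ positions, each position has exactly one tuple. The individual coefficients now show that its entries $d'$ and $d''$ are the tiles of its two neighbors. By legality, these tiles form a solution. ∎

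Our reductions for ELK use the goal $A\sqsubseteq B$ and axioms of the following forms, where $X,Y,Z,J$ are distinct names other than $A$. No conjunction occurs on both a left-hand and a right-hand side.

| Axiom | Rules used to derive $A\sqsubseteq X$ | Vertices added |
|---|---|---|
| $A\sqsubseteq X$ | none (a leaf) | 1 |
| $\top\sqsubseteq X$ | $\mathsf R_\top$, $\mathsf R_\sqsubseteq$ | 3 |
| $Y\sqsubseteq X$ | $\mathsf R_\sqsubseteq$ | 2 |
| $Y\sqcap Z\sqsubseteq X$ | $\mathsf R_\sqcap^+$, $\mathsf R_\sqsubseteq$ | 3 |
| $Y\sqsubseteq X\sqcap J$ | $\mathsf R_\sqsubseteq$, $\mathsf R_\sqcap^-$ | 3 |

Call a proof *reduced* if it is as in Lemma 5 and every vertex labeled by an axiom is a leaf. For each measure that we use with ELK, a leaf is at least as good as any other proof of the same sentence. It therefore suffices to consider reduced proofs.

In a reduced proof, $\mathsf R^-_\sqcap$ never directly follows $\mathsf R^+_\sqcap$, as this would repeat a label. Hence the reduced proofs of $A\sqsubseteq X$ are trees assembled from the five rows above. We call them *proofs of $X$*. Only the last row has an inference with exactly one premise.

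Let $s_1$ denote the tree size. Let $s_2$ be its variant in which conclusions of premise-free inferences count five times. We write $\mathsf{dbl}(X,Y)$ for the axioms
$$X\sqsubseteq X',\qquad X\sqsubseteq X'',\qquad X'\sqcap X''\sqsubseteq Y,$$
where $X',X''$ are fresh. A proof of $Y$ then consists of two independent proofs of $X$ and seven further vertices.

For a pattern $\pi_{\lambda-1}\dots\pi_0\in\{0,1,*\}^\lambda$, the *number gadget* with *output* $N_\lambda$ consists of the following axioms, for $i<\lambda$ and $b\in\{0,1\}$:
$$\top\sqsubseteq G_0^0,\qquad A\sqsubseteq U,\quad U\sqsubseteq U',\quad U'\sqsubseteq G^1_0,\qquad \mathsf{dbl}(G_i^b,G_{i+1}^b),$$
$$A\sqsubseteq N_0,\qquad N_i\sqcap G_i^b\sqsubseteq N_{i+1}\quad\text{if }\pi_i\in\{b,*\}.$$
Different gadgets share only the name $A$.

**Lemma 12.** *The proofs of $N_\lambda$ correspond to the $\lambda$-bit numbers $y$ that match the pattern. The proof for $y$ has*
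$$s_1=a_\lambda+2y,\qquad s_2=b_\lambda-2y,$$
*where $a_\lambda=10\cdot2^\lambda-4\lambda-9$ and $b_\lambda=14\cdot2^\lambda-4\lambda-13$. The pair $(\lambda,y)$ can be computed in polynomial time from either value alone.*

*Proof.* The proofs of $G^0_0$ and $G_0^1$ have $(s_1,s_2)=(3,7)$ and $(5,5)$, respectively. Doubling maps $s$ to $2s+7$. Thus, the unique proof of $G^b_i$ has $s_1=(10+2b)2^i-7$ and $s_2=(14-2b)2^i-7$. We sum these values over the bits of $y$, and add $3$ per bit and $1$ for $N_0$. This gives the formulas.

For either value, the ranges for different $\lambda$ are disjoint, since $a_\lambda+2(2^\lambda-1)<a_{\lambda+1}$ and $b_\lambda<b_{\lambda+1}-2(2^{\lambda+1}-1)$. ∎

**Theorem 13.** *There are monotone recursive Φ-measures $\mathfrak m_1,\mathfrak m_2$ that do not depend on the labels of a proof and for which $\mathsf{OP}(\mathrm{ELK},\mathfrak m_1,\mathfrak m_2)$ is NExpTime-hard.*

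*Proof.* We use Proposition 10 with $p=n$, and fix a prefix-free binary code of tiling instances. Let $f(\lambda,y)=f_I(x)$ if the $\lambda$-bit word $y$ is the code of some $I$ followed by a $k$-bit number $x$. Otherwise, let $f(\lambda,y)=0$.

Both measures are profile measures without tests. All leaves and inferences have weight $1$, except that premise-free inferences have weight $5$ in $\mathfrak m_2$. Hence the weight of $\mathfrak m_j(\mathcal P)$ is $s_j$. An inference with exactly one premise, of weight $s$, contributes
$$f(\lambda,y)\ \text{ to }\mathfrak m_1\ \text{ if }s-2=a_\lambda+2y,\qquad -f(\lambda,y)\ \text{ to }\mathfrak m_2\ \text{ if }s-2=b_\lambda-2y,$$
where $0\le y<2^\lambda$. All other contributions are $0$. By Lemmas 8 and 12, these are monotone recursive Φ-measures. They do not refer to labels.

Given $I$, we take two number gadgets. The first has output $N$, and its pattern is the code of $I$ followed by $k$ stars. The second has output $\hat N$, and its pattern consists of $h$ stars. We add
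$$N\sqsubseteq T_0\sqcap J,\qquad\mathsf{dbl}(T_i,T_{i+1})\ \ (i<2p),\qquad T_{2p}\sqcap\hat N\sqsubseteq B.$$
The resulting theory entails $A\sqsubseteq B$.

A proof of $B$ is an arbitrary choice of numbers $x_1,\dots,x_{4^p}<2^k$ for the copies of $N$, and of a number $u<2^h$ for $\hat N$. Let
$$\Delta=u+\sum_\iota x_\iota-(2^h-1),\qquad F=\sum_\iota f_I(x_\iota).\tag{1}$$
The inferences with one premise are those concluding $A\sqsubseteq T_0$. The subproof of such a premise is a proof of $N$ with two more vertices. By Lemma 12, the two measures therefore have the values
$$(K_1+2\Delta,\ F)\qquad\text{and}\qquad(K_2-2\Delta,\ -F),$$
where the positive integers $K_1,K_2$ depend only on $I$ and are computable in polynomial time.

Set $q_j=(K_j,0)$. Both bounds hold iff $\Delta=0$ and $F=0$. Since $\sum_\iota x_\iota\le2^h-1$, we can always achieve $\Delta=0$ by the choice of $u$. By Lemma 11, the bounds can be met iff $I$ has an $n$-solution. ∎

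The measure $\mathfrak m_1$ orders proofs by tree size, and $\mathfrak m_2$ orders them by $s_2$. The contributions matter only for breaking ties.

For ELI, we run a similar construction along a binary counter, and use labels to exclude unintended inferences.

**Theorem 14.** *There are monotone recursive Φ-measures $\mathfrak m_1,\mathfrak m_2$ for which $\mathsf{OP}(\mathrm{ELI},\mathfrak m_1,\mathfrak m_2)$ is N2ExpTime-hard, even for $q_1=q_2=1$.*

*Proof.* Let $p=2^n$. Then $h$ has a polynomial number $\nu$ of bits. We use *counter names* $C_j^0,C_j^1$ for $j<\nu$, and write $[i]$ for the conjunction that represents $i$ in binary. With $Z_j=C_j^1\sqcap C^0_{j-1}\sqcap\dots\sqcap C^0_0$, the theory contains
$$A\sqsubseteq\exists r.[h],\qquad Z_j\sqsubseteq\exists r.C_j^0,\qquad Z_j\sqsubseteq\forall r.C_l^1\ \ (l<j),\qquad Z_j\sqcap C_l^b\sqsubseteq\forall r.C_l^b\ \ (l>j).$$
By downward induction, every $[i]$ with $i\le h$ occurs in the saturated theory. Moreover, for $i<h$, the rules $\mathsf{CR1}$, $\mathsf{CR2}$ and $\mathsf{CR4}$ derive $[i+1]\sqsubseteq\exists r.[i]$ using counter names only.

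For $b\in\{0,1\}$ and $X\in\{G^0,G^1,T\}$, we add $[0]\sqsubseteq G^b$ and $[0]\sqsubseteq N$, as well as
$$\begin{gathered}X\sqsubseteq X',\qquad X\sqcap X'\sqsubseteq\forall r^-.X,\qquad N\sqcap G^b\sqsubseteq\forall r^-.N,\\ {}[k]\sqcap N\sqsubseteq T,\qquad [h]\sqcap T\sqcap N\sqsubseteq\forall r^-.B.\end{gathered}\tag{2}$$
This theory entails $A\sqsubseteq B$. Every concept name other than a counter name contains the code of $I$, so a measure can recover the theory from any one of them.

We define two profile measures. The ordinary inferences are:

1. those that mention only counter names;
2. instances of $\mathsf{CR2}$ with $M=[i]$, $i\le h$, where $K\sqsubseteq C$ is from (2) and the counter names of $K$ belong to $M$;
3. instances of $\mathsf{CR3}$ with $M=[i+1]$, $L=[i]$, $i<h$, and $X\in\{G^0,G^1,T,N\}$.

The *final* inference, which derives $A\sqsubseteq B$ by $\mathsf{CR3}$ with $L=[h]$, is a test. In $\mathfrak m_j$, it accepts the profiles up to $(K_j,0)$, where
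$$K_1=3\cdot2^h-2,\qquad K_2=3\cdot2^h-4^p-1.$$
All other inferences are tests with $L_e=\emptyset$.

A leaf $[0]\sqsubseteq G^b$ has weight $1+b$ in $\mathfrak m_1$ and weight $2-b$ in $\mathfrak m_2$. The inference that applies $[k]\sqcap N\sqsubseteq T$ has weight $1$. If $W=\{s\}$ with $2^k-1\le s\le2^{k+1}-2$, it contributes
$$f_I(s-2^k+1)\ \text{ to }\mathfrak m_1,\qquad -f_I(2^{k+1}-2-s)\ \text{ to }\mathfrak m_2.$$
All other weights and contributions are $0$.

These data are computable in polynomial time, although $k$ and $h$ are exponential. If $s$ has fewer than $k$ bits, the contribution is $0$. Otherwise, the input is long enough to evaluate $f_I$. Likewise, the final test accepts every weight with fewer than $h$ bits, and otherwise has time to compute $K_j$.

Now consider a tree proof of $A\sqsubseteq B$. Its value is $2$ unless it consists of ordinary inferences followed by the final one, so assume that it does. Then all subproofs of sentences over counter names have the value $(0,0)$, and the axioms in (2) occur only as leaves. By induction on $i$, we obtain the following.

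- A subproof of $[i]\sqsubseteq G^b$ has the weights $(1+b)2^i$ and $(2-b)2^i$.
- A subproof of $[i]\sqsubseteq N$ chooses an arbitrary $x<2^i$, and has the weights $2^i-1+x$ and $2^{i+1}-2-x$.
- A subproof of $[i]\sqsubseteq T$ exists only for $i\ge k$. It applies $[k]\sqcap N\sqsubseteq T$ to $2^{i-k}$ independent subproofs of $[k]\sqsubseteq N$.

The proof thus chooses $x_1,\dots,x_{4^p}<2^k$ and $u<2^h$. With $\Delta$ and $F$ as in (1), the final test receives $(K_1+\Delta,F)$ in $\mathfrak m_1$ and $(K_2-\Delta,-F)$ in $\mathfrak m_2$. Both tests accept iff $\Delta=0$ and $F=0$. As before, this can be achieved iff $I$ has a $2^n$-solution. ∎

### 4.2 Proof Depth

A bound on the depth can be handled by standard dynamic programming.

**Theorem 15.** *For every monotone recursive Φ-measure $\mathfrak m$, the problem $\mathsf{OP}(\mathfrak D,\mathfrak m_{\sf depth},\mathfrak m)$ is in P for polynomial derivers and in ExpTime for exponential derivers. Both bounds are tight for $\mathfrak m=\mathfrak m_{\sf depth}$.*

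*Proof.* By Lemma 5, we may assume that $q_1$ is at most the number of vertices of $\mathfrak D(\mathcal T,\eta)$. For each vertex $v$ and each integer $d\le q_1$, we compute an $\mathfrak m$-minimal proof $\mathcal P(v,d)$ of $\ell(v)$ with depth at most $d$, if there is one.

By monotonicity, it suffices to compare the following candidates. One is the leaf, if $\ell(v)$ is an axiom. For $d\ge1$, the others apply an edge $(S,v)$ to the proofs $\mathcal P(u,d-1)$, $u\in S$. We store each entry as one new vertex whose premises are earlier entries. All candidates then have size polynomial in that of $\mathfrak D(\mathcal T,\eta)$, and can be evaluated using [P].

Hardness for ELK and ELI is Theorem 14 of [2]. ∎

### 4.3 The Tree Size Measure

A bound on the tree size allows exponentially many budgets for a subproof. This cost cannot be avoided, even for $\mathcal{EL}$.

**Theorem 16.** *For every monotone recursive Φ-measure $\mathfrak m$ and every polynomial or exponential deriver $\mathfrak D$, the problem $\mathsf{OP}(\mathfrak D,\mathfrak m_{\sf tree},\mathfrak m)$ is in ExpTime. For some such $\mathfrak m$, it is ExpTime-hard with $\mathfrak D=\mathrm{ELK}$.*

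*Proof.* For the upper bound, we proceed as in Theorem 15, with $d\le q_1$ now bounding the tree size. For each edge, we try all ways of dividing $d-1$ among its polynomially many premises. There are exponentially many entries and exponentially many candidates for each.

The lower bound is a padding argument: the two bounds force a proof so large that the measure has time to run an exponential computation. An instance $I$ consists of a deterministic Turing machine, an input, and a number $n$ in unary. It is ExpTime-hard to decide whether the machine accepts within $2^n$ steps.

We take a number gadget with $n$ stars and output $N$, and add
$$N\sqsubseteq T_0\sqcap J,\qquad\mathsf{dbl}(T_i,T_{i+1})\ \ (i<n),\qquad T_n\sqsubseteq B.$$
The names $T_i',T_i''$ contain $i$ and the code of $I$, and $B$ contains the code of $I$. A proof of $T_n$ chooses $2^n$ numbers below $2^n$. Let $\Delta$ be their sum minus $\sum_{y<2^n}y$. By Lemma 12, the proof has $s_1=K_1+2\Delta$ and $s_2=K_2-2\Delta$, where $K_1,K_2$ are computable from $I$ in polynomial time.

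The profile measure $\mathfrak m$ has the same weights as $\mathfrak m_2$ in Theorem 13, and two kinds of nonzero contributions.

- An inference with one premise, of weight $b_\lambda-2y+2$ where $y<2^\lambda$, contributes $z^y$.
- An inference with two premises and conclusion $A\sqsubseteq T_i'\sqcap T_i''$ contributes the *penalty* $z^{2^n}$, unless the weights of its premises differ by $2\cdot4^i$.

We claim that a proof of $T_i$ without penalties chooses $2^i$ consecutive numbers, each once. This follows by induction, since the sums of two intervals of length $2^i$ differ by $4^i$ iff the intervals are adjacent. Hence proofs of $T_n$ without penalties exist, and they all have $\Delta=0$ and the polynomial $c^*=\sum_{y<2^n}z^y$. A proof with a penalty has a polynomial larger than $c^*$.

Inferences concluding $A\sqsubseteq B$ are tests. They accept all profiles strictly below $(K_2+1,c^*)$. They accept this profile itself iff the machine accepts within $2^n$ steps, and they reject all larger ones.

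This test runs in polynomial time. Comparing a polynomial with $m$ monomials to $c^*$ requires at most the first $m+1$ monomials of $c^*$. The machine is simulated only in case of equality, when the input to the test has length at least $2^n$.

Let $q_1=K_1+2$ and $q_2=1$. The last inference adds its conclusion and an axiom leaf. Thus, the first bound says that $\Delta\le0$, and the test receives the weight $K_2+1-2\Delta$. Both bounds together force $\Delta=0$ and exclude penalties. They can therefore be met iff the machine accepts. ∎

The measures used so far are artificial. We now turn to weighted depth, one of the measures proposed in the conclusion of [2].

**Theorem 17.** *For every weighted depth $\mathfrak m_\omega$ and every polynomial or exponential deriver $\mathfrak D$, the problem $\mathsf{OP}(\mathfrak D,\mathfrak m_{\sf tree},\mathfrak m_\omega)$ is in PSpace. It is PSpace-hard for ELK if the weights are written in binary in the concept names.*

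*Proof.* The upper bound follows the idea of [2, Theorem 17]. To verify that $\alpha$ has a proof of tree size at most $s$ and weighted depth at most $d$, we first check $s\ge1$ and $\omega(\alpha)\le d$. If $\alpha$ is an axiom, we are done. Otherwise, we guess an inference with conclusion $\alpha$ and a division of $s-1$ among its premises. We verify the premises recursively, with the depth bound $d-\omega(\alpha)$.

The premise with the largest budget is treated last, by a tail call. Every other call at least halves $s$, so the stack has polynomial height. Savitch's theorem gives membership in PSpace.

For the lower bound, we use the *subset-sum game*. In round $i=1,\dots,n$, a universal player picks one of two numbers $u_i^0,u_i^1$, and then an existential player picks one of $e_i^0,e_i^1$. For natural numbers in binary, it is PSpace-hard to decide whether the existential player can force the sum to be a given number $t$ [6, 13].

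Let $C$ be the maximum of $t$ and all $e_i^b$. Let $P_i^b$ be the output of a number gadget whose pattern is the binary representation of $2^{n-i}(C-e_i^b)$. We pad all these patterns to the same length with leading zeros. For $1\le i\le n$ and $b\in\{0,1\}$, we add
$$U_i^0\sqcap U_i^1\sqsubseteq R_{i-1},\qquad E_i\sqsubseteq U_i^b,\qquad F_i^b\sqsubseteq E_i,\qquad R_i\sqcap P_i^b\sqsubseteq F_i^b,$$
as well as $A\sqsubseteq R_n$, $A\sqsubseteq Z$ and $R_0\sqcap Z\sqsubseteq B$. The sentences $A\sqsubseteq U_i^b$, $A\sqsubseteq F_i^b$ and $A\sqsubseteq Z$ have the weights $u_i^b$, $e_i^b$ and $t$, respectively. All other sentences have weight $0$.

The proofs of $B$ correspond to the strategies of the existential player. Fix a strategy, and let $\sigma(\rho)$ be the sum reached in each of its $2^n$ plays $\rho$. The weighted depth of the proof is the maximum of $t$ and all $\sigma(\rho)$.

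An existential choice in round $i$ belongs to $2^{n-i}$ plays. By Lemma 12, choosing $e_i^b$ adds $-2\cdot2^{n-i}e_i^b$ to the tree size, up to a constant that does not depend on $b$. The universal numbers, summed over all plays, do not depend on the strategy. Hence the tree size is
$$K+2\sum_\rho\bigl(t-\sigma(\rho)\bigr)\tag{3}$$
for an integer $K$ that is computable in polynomial time. It is positive because $C\ge t$.

Set $q_1=K$ and $q_2=t$. The second bound says that no summand in (3) is negative. The first then says that all summands are $0$. Both bounds hold iff the strategy is winning. ∎

Combining the two criteria into a single objective does not help.

**Corollary 18.** *For the weights of Theorem 17, $\mathsf{OP}(\mathrm{ELK},\mathfrak m_{\sf tree}+\mathfrak m_\omega)$ is PSpace-complete. Moreover, there are theories of size polynomial in $n$ for which every optimal proof w.r.t. this sum has at least $2^n$ vertices, even if subproofs are shared.*

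*Proof.* For membership, we guess how the bound is divided between the two measures.

For hardness, multiply all weights in the reduction above by $K+1$. The weighted depth is then a multiple of $K+1$, and it is at least $(K+1)t$. Thus, the sum is at most $K+(K+1)t$ iff both original bounds hold.

For the last claim, take $2n$ rounds and $t=2^n-1$. Let $u_i^1=e_{n+i}^1=2^{i-1}$ for $i\le n$, and let all other numbers be $0$. The existential player wins this game. The unraveling of an optimal proof is reduced, since reducing it would lower its tree size. It therefore describes a winning strategy. The first $n$ rounds produce $2^n$ different partial sums, each of which is completed to $t$. Hence the $2^n$ subproofs of $A\sqsubseteq R_n$ have pairwise different weighted depths, and no two of them can have the same sink. ∎

In particular, by [2, Lemma 7], the sum of two monotone recursive Φ-measures need not be a Φ-measure.

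## 5 Conclusion

The general upper bounds of [2] depend on there being only one measure. With two monotone recursive Φ-measures, guessing a whole proof tree already gives the optimal complexity class in the worst case, for both $\mathcal{EL}$ and $\mathcal{ELI}$. For proof search, a limit on the depth can be combined efficiently with any monotone recursive Φ-measure. A binary limit on the tree size is PSpace-hard to combine even with a weighted depth.

Two questions remain open. The measures of Theorem 14 read the labels, and we do not know whether ELI is N2ExpTime-hard for measures that see only the shape of a proof. Also, our PSpace upper bound assumes integer weights. For exponential derivers, rational weights can have exponentially many different denominators, and our argument does not cover this case.

## A Appendix

### A.1 Profiles as Rational Numbers

For $n\in\mathbb N$ with binary representation $\beta$, let $\gamma(n)$ be the word $1^{|\beta|}0\beta$. This code is prefix-free and lexicographically increasing. Its bitwise complement $\bar\gamma$ is prefix-free and decreasing.

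We encode a profile $(s,c)$ by a word over $\{0,1,2\}$. The word starts with $\gamma(s)$. It then lists the monomials $az^d$ of $c$ by decreasing degree, as $2\,\gamma(d)\,\gamma(a)$ if $a>0$ and as $0\,\bar\gamma(d)\,\bar\gamma(-a)$ if $a<0$. It ends with the digit $1$.

Two polynomials compare as their first differing list entries do. A negative monomial is smaller than the end of the list, which is smaller than a positive monomial. Positive monomials are ordered by degree and then by coefficient. Negative monomials are ordered in the reverse way by degree and absolute value. The lexicographic order of the words is therefore the order of the profiles.

No word is a proper prefix of another. Reading the words as ternary fractions thus gives a strictly increasing map into $\mathbb Q\cap[0,1)$. Both this map and its inverse are computable in polynomial time.

### A.2 Proof of Lemma 6

Monotonicity is condition (a), so only [HI] needs an argument. Let $\varphi$ be a homomorphism defined on $\mathcal P$. The *rank* of a vertex $v$ is the pair consisting of $\mathfrak m(\mathcal P_v)$ and the length of a longest path to $v$. Ranks are ordered lexicographically. By (c), each premise of an inference has a smaller rank than its conclusion.

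For each vertex $x$ of $\varphi(\mathcal P)$, choose a preimage $v_x$ of least rank. If $v_x$ has an incoming edge, select its image as the incoming edge of $x$. For every premise $u$ of $v_x$, the rank of $v_{\varphi(u)}$ is at most that of $u$, and hence smaller than that of $v_x$. The selected edges therefore form no cycle, and they define a subproof $\mathcal Q_x$ with sink $x$.

We show $\mathfrak m(\mathcal Q_x)\le\mathfrak m(\mathcal P_{v_x})$ by induction on the rank of $v_x$. For a leaf, the two values are equal. Otherwise, the last inferences of the two proofs have the same label. For each premise $u$ of $v_x$, we have
$$\mathfrak m(\mathcal Q_{\varphi(u)})\le\mathfrak m(\mathcal P_{v_{\varphi(u)}})\le\mathfrak m(\mathcal P_u).$$
So the multiset of premise values for $\mathcal Q_x$ arises from that for $\mathcal P_{v_x}$ by decreasing elements and, where $\varphi$ merges premises, deleting elements. Conditions (a) and (b) give the claim.

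Finally, $\mathfrak m(\mathcal P_{v_x})\le\mathfrak m(\mathcal P)$ by (c). Hence a minimal subproof with sink $x$ has a value of at most $\mathfrak m(\mathcal P)$. ∎
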